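# A Computational Limit on Certifying the Generalization Error of Autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lower bound on the best population error of an architecture can prune a search before training, provided that it can be computed from data. We ask how large such a bound can be if it must be valid for every distribution and computable in polynomial time. We consider fixed-depth sigmoid and ReLU autoencoders on $[0,1]^d$ whose hidden widths and weight limit are at least $d^c$ for some $c>0$, and data with independent, mildly regular coordinates. Assuming subexponential hardness of learning parity with noise (LPN), with exponent above $1/2$, we determine the answer up to $\varepsilon d$ for every $\varepsilon>0$.

With a linear output layer, the answer is the PCA residual at the width of the last hidden layer, regardless of the bottleneck. With a sigmoid or ReLU output layer it is zero, even for a single hidden layer. Yet for polynomial widths and weights and a bottleneck of size $o(d/\log d)$, the true error is nearly the total variance, and polynomially many samples certify this given unlimited time. For statistical-query methods the same limits hold without LPN. The proof constructs data that look like independent noise but are reconstructed by one hidden layer of $d^{o(1)}$ units.

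## 1. Background: Autoencoders

Let $X\sim\mathcal D$ take values in $\mathcal X=[0,1]^d$. An **architecture** consists of:

- a fixed number $L\ge1$ of fully connected hidden layers, with widths $w_1,\dots,w_L$ and latent dimension $l=\min_k w_k$;
- a hidden activation $\psi\in\{\sigma,\mathrm{ReLU}\}$, where $\sigma(u)=1/(1+e^{-u})$;
- an output activation $\phi\in\{\sigma,\mathrm{ReLU},\mathrm{id}\}$;
- a limit $M\le\infty$ on the absolute values of the weights and biases.

Write $\mathcal A_\theta$ for the autoencoder with parameters $\theta$. The **floor** of the architecture is its smallest generalization error:

$$\mathcal F(\mathcal D)=\inf_\theta\ \mathbb E\|X-\mathcal A_\theta(X)\|^2 .$$

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of the covariance of $X$, and put

$$\mathcal V=\sum_{i}\lambda_i,\qquad \mathcal P_w=\sum_{i>w}\lambda_i .$$

Thus $\mathcal V$ is the error of predicting the mean. The PCA residual $\mathcal P_w$ is the least mean squared distance from $X$ to an affine subspace of dimension at most $w$. All statements are asymptotic as $d\to\infty$.

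## 2. Compression, Certification, and Generalization

**Bounds on the floor.** A linear output layer confines reconstructions to an affine subspace, so $\mathcal F\ge\mathcal P_{w_L}$. This goes back to Bourlard and Kamp [2], and spectral bounds are still used to choose widths without training [3]. Venkatasubramanian, Moushegian, Aloui and Tarokh [1] treat sigmoidal autoencoders with a bound that depends on the bottleneck and on the differential entropy of $\mathcal D$. They propose estimating that entropy from samples.

**Statistical limits.** Distribution-free lower confidence bounds on entropy grow only logarithmically with the sample size [4]. Müller, Luo and Barber [5] study such bounds directly for the best risk in a model class; see also [6, 7]. These works concern the number of samples. For the narrow-bottleneck architectures of Theorem 2 below, polynomially many samples suffice, so the remaining question is computation.

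**Computational limits.** Worst-case training of Boolean autoencoders is NP-hard [8]. Constant-depth ReLU generators can be pseudorandom under a cryptographic assumption [9], and generators with one hidden layer are hard to learn from statistical queries [10]. Those results do not supply an encoder, and their generators contain hidden layers. Our construction supplies the encoder, and its decoder is just the output layer.

**Our viewpoint.** We seek the largest bound that can be certified efficiently. Under the assumptions of Section 4, which include LPN and independent coordinates, the answer is as follows, up to $\varepsilon d$. The last column also needs polynomial widths and $l\log(Md)=o(d)$.

| Output layer | Polynomial time | Polynomial samples, unlimited time |
|---|---|---|
| Linear | $\mathcal P_{w_L}$ | $\mathcal V$ |
| Sigmoid or ReLU | $0$ | $\mathcal V$ |

**Borrowed ideas.** Parity agrees on most inputs with a polynomial of square-root degree [11]. Alman and Williams [12] used such interpolation to show that Walsh–Hadamard matrices are not rigid, and Daniely [13] used it to prove hardness of agnostically learning halfspaces. An earlier reduction from LPN to halfspaces appears in [14]. Passing from trigonometric polynomials to one hidden layer is classical [15]. We combine these tools so that one small hidden layer, reading the real-valued data itself, reconstructs almost every coordinate.

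## 3. Motivation

The two applications proposed in [1] both need a bound that is computed from data and can be trusted.

- **Neural architecture search.** An architecture is skipped when the bound exceeds the target error. An invalid bound can discard a good candidate, and an expensive bound saves nothing.
- **Overfitting detection.** An alarm is raised when the training loss falls below the bound. A bound near zero makes this test almost vacuous.

Our results concern every procedure of this kind, whether or not it estimates entropy. They do not contradict inequalities that take the true entropy as an input.

## 4. Background: Parity With Noise and Form of the Certificate

Fix $\alpha\in(0,1)$. A **certificate** for an architecture is a possibly randomized function $T$ of $n$ independent samples such that

$$\mathbb P_{\mathcal D}\big[T>\mathcal F(\mathcal D)\big]\le\alpha\qquad\text{for every }\mathcal D\text{ on }\mathcal X .$$

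This is the notion of validity in [5]. A certificate is **efficient** if it is computed from binary digits of the samples by a randomized circuit of size $\mathrm{poly}(d)$. This includes all polynomial-time algorithms.

An LPN sample with secret $s\in\mathbb F_2^a$ and noise rate $\eta$ is a pair $(r,\langle s,r\rangle\oplus e)$. Here $r$ is uniform and $e$ is an independent Bernoulli$(\eta)$ bit.

**Assumption 1 (subexponential LPN).** There is $\kappa\in(1/2,1)$ with the following property. For every constant $\eta\in(0,1/2)$ and all large $a$, no circuit of size $2^{a^\kappa}$ distinguishes LPN samples with a uniform secret from uniform bits with advantage $2^{-a^\kappa}$.

Hardness in this range is used in cryptography [16]. The Blum–Kalai–Wasserman attack takes time $2^{O(a/\log a)}$ [17], which is consistent with every $\kappa<1$.

**Assumption 2 (data).** The distribution $\Pi$ on $\mathcal X$ has independent coordinates, with quantile functions $q_1,\dots,q_d$, and:

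1. For each $i\le(\log d)^2$ there is $m_i$ with $\mathbb P[X_i\le m_i]=1/2$ and $\mathbb P[|X_i-m_i|\le u]\le C_0u$ for all $u>0$. Here $C_0$ is a constant.
2. For $U$ uniform on a dyadic interval of constant length, any polynomial number of digits of $q_j(U)$ can be sampled by a polynomial-size circuit, within total variation $2^{-d}$.

Examples include uniform binary images, the uniform distribution on the cube, and products of a fixed truncated normal distribution.

Fix $\gamma\in(1/\kappa,2)$ and put

$$W_0=\exp\big((\log d)^{\gamma/2}\big)=d^{o(1)} .$$

**Assumption 3 (architecture).** We have $M\ge W_0$, and:

1. If $\phi\in\{\sigma,\mathrm{ReLU}\}$, then $w_L\ge W_0$ and all earlier widths are at least $(\log d)^\gamma$.
2. If $\phi=\mathrm{id}$ and $L\ge2$, then $w_{L-1}\ge W_0$ and all earlier widths are at least $(\log d)^\gamma$.

In particular, Assumption 3 holds for large $d$ whenever all widths and $M$ are at least $d^c$.

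## 5. Limit From Planted Parities

We construct distributions $Q_S$ that efficient procedures confuse with $\Pi$, but whose floor is small. A certificate must be valid for each $Q_S$, and this forces it to be small on $\Pi$.

### 5.1 The planted distribution

Fix $\gamma'\in(1/\kappa,\gamma)$ and an integer $b\ge2$. Set

$$a=\lceil(\log d)^{\gamma'}\rceil,\qquad t=\lceil4\sqrt{ba}+2\rceil,\qquad \eta=2^{-b}/b .$$

Implied constants may depend on $b$ and $L$. For large $d$ we have $a\le(\log d)^\gamma$ and $a^{O(t)}\le W_0$. Also, $2^{a^\kappa}$ exceeds every polynomial in $d$.

Let $J\subseteq\{a+1,\dots,d\}$. Choose independent uniform secrets $S=(s_{jk})_{j\in J,\,k\le b}$ in $\mathbb F_2^a$. To draw $x\sim Q_S$, take a uniform $r\in\{0,1\}^a$ and independent $U_1,\dots,U_d$ uniform on $(0,1)$.

- For $i\le a$, set $x_i=q_i((r_i+U_i)/2)$. Then $r_i=\mathbf 1[x_i>m_i]$ almost surely.
- For $j\in J$, let $z_{jk}=\langle s_{jk},r\rangle\oplus e_{jk}$, with independent noise bits of rate $\eta$, and set
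$$x_j=q_j\Big(\sum_{k=1}^b z_{jk}2^{-k}+2^{-b}U_j\Big).$$
- For every other $j$, set $x_j=q_j(U_j)$.

Replacing the $z_{jk}$ by independent fair bits gives exactly $\Pi$. Hence $Q_S$ has density at most $2^{bd}$ with respect to $\Pi$. When $\Pi$ is uniform on the cube, $Q_S$ therefore has finite differential entropy, as required in [1].

**Lemma 1.** Under Assumptions 1 and 2, a polynomial-size circuit has advantage $o(1)$ in distinguishing samples of $\Pi$ from samples of $Q_S$, where $S$ is drawn once and hidden.

*Proof.* Replace the at most $bd$ streams of bits $z_{jk}$ by uniform streams, one at a time. Given LPN samples or uniform samples for one stream, a circuit can generate all the other streams itself. It can then generate the digits of $x$ by Assumption 2.

This circuit has size $\mathrm{poly}(d)\le2^{a^\kappa}$. With $n$ samples, the total advantage is at most $bd\,2^{-a^\kappa}+2nd\,2^{-d}=o(1)$. ∎

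### 5.2 A polynomial that errs in one direction

**Lemma 2.** Let $g:\{0,1\}^b\to[-b,b]$ and $s_1,\dots,s_b\in\mathbb F_2^a$, and put $z(r)=(\langle s_k,r\rangle)_{k\le b}$. There are a real polynomial $p$ of degree at most $t$ and a set $B\subseteq\{0,1\}^a$ of density at most $2^{1-b}$ such that, on $\{0,1\}^a$,

$$|p|\le a^{O(t)},\qquad p(r)=g(z(r))\ \text{ for }r\notin B,\qquad p(r)\le0\ \text{ for }r\in B .$$

*Proof.* For $I\subseteq\{1,\dots,b\}$, let $s_I=\bigoplus_{k\in I}s_k$. Let $u_I(r)$ be the integer sum of the $r_i$ over the support of $s_I$. The Fourier expansion of $g$ gives

$$g(z(r))=\sum_I\hat g(I)(-1)^{u_I(r)},\qquad|\hat g(I)|\le b .$$

Let $N_I$ be the set of integers within $\sqrt{ba}$ of $|s_I|/2$, so $|N_I|\le t/2$. Let $B$ consist of those $r$ for which $u_I(r)\notin N_I$ for some $I$. By Hoeffding's inequality, its density is at most $2^b\cdot2e^{-2b}\le2^{1-b}$.

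Let $P_I$ be the Lagrange interpolant of $(-1)^u$ on $N_I$. Its denominators are nonzero integers, so $|P_I(u)|\le t(2a)^t$ for $0\le u\le a$ and large $a$. Define

$$p_0(r)=\sum_I\hat g(I)P_I(u_I(r)),\qquad\Gamma=\max_{r\in\{0,1\}^a}|p_0(r)|=a^{O(t)},$$

$$p(r)=p_0(r)-\Gamma\sum_I\prod_{m\in N_I}(u_I(r)-m)^2 .$$

Outside $B$, all the products vanish and $p=g\circ z$. On $B$, at least one product is a positive integer, so $p\le0$. The bounds on degree and magnitude follow from the formula. ∎

The polynomial may be enormous on $B$. Squared loss would punish this with a linear output, but a sigmoid or ReLU maps large negative values into $[0,1]$.

### 5.3 One hidden layer suffices

For $x\in[0,1]^a$, write $r(x)_i=\mathbf 1[x_i>m_i]$. Call $x$ **separated** if $|x_i-m_i|>a^{-2}$ for all $i\le a$.

**Lemma 3.** There is a layer of $a^{O(t)}$ units with activation $\psi$ and input $x\in[0,1]^a$ with the following property. For every $p$ from Lemma 2, some affine function $\Lambda_p$ of these units satisfies

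$$\Lambda_p(x)\le\max_{\{0,1\}^a}p+o(1)\quad\text{for all }x,$$

$$|\Lambda_p(x)-p(r(x))|=o(1)\quad\text{for separated }x .$$

The errors are uniform in $p$ and $x$, and all weights are at most $a^{O(t)}$ in magnitude. The same holds if the layer is preceded by a fixed number of hidden layers of width at least $a$.

*Proof.* **Step 1: smooth the bits.** Put $D=2a^5+1$. For $\xi\in[-1,1]$, let $A(\xi)$ be the expected majority of $D$ independent signs with mean $\xi$. This is a polynomial of degree at most $D$ with values in $[-1,1]$. For $\xi\neq0$, Hoeffding's inequality gives $|A(\xi)-\operatorname{sign}\xi|\le2e^{-D\xi^2/2}$.

Define $\chi_i(x_i)=A(\sin(m_i-x_i))$. For separated $x$, we have $|\sin(m_i-x_i)|\ge a^{-2}/2$, so

$$|\chi_i(x_i)-(1-2r(x)_i)|\le2e^{-a/4}.$$

For $x\in\mathbb R^a$, let $\rho_1,\dots,\rho_a$ be independent bits with $\mathbb E[1-2\rho_i]=\chi_i(x_i)$. Put $\tilde p(x)=\mathbb E\,p(\rho)$. Then $\tilde p\le\max p$ and $|\tilde p|\le\max|p|$ everywhere. For separated $x\in[0,1]^a$,

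$$|\tilde p(x)-p(r(x))|\le2a\,e^{-a/4}\max|p|=o(1),$$

because $t\log a=o(a)$.

**Step 2: count frequencies.** The multilinear form of $p$ has degree at most $t$. Hence $\tilde p$ is a sum of products of at most $t$ functions $\chi_i$. It is therefore a trigonometric polynomial with frequencies in

$$\Omega=\{\omega\in\mathbb Z^a:\ \omega\text{ has at most }t\text{ nonzero entries},\ \|\omega\|_\infty\le D\}.$$

This set has size $a^{O(t)}$. The Fourier coefficients of $\tilde p$ are bounded by its supremum. Thus

$$\tilde p(x)=\sum_{\omega\in\Omega}f_\omega(\omega\cdot x),$$

where each $f_\omega$ is a sinusoid whose magnitude and Lipschitz constant are at most a common bound $H=a^{O(t)}$. On the cube, $|\omega\cdot x|\le tD$.

**Step 3: approximate each sinusoid.** Cover $[-tD,tD]$ by a grid $u_0<u_1<\cdots$ of spacing $h=1/(5aH|\Omega|)$.

For ReLU, piecewise linear interpolation has error at most $Hh$. For the sigmoid, use

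$$f_\omega(u_0)+\sum_{k\ge1}\big(f_\omega(u_k)-f_\omega(u_{k-1})\big)\,\sigma\big((u-u_k)/h\big).$$

With exact steps in place of $\sigma$, the error would be at most $Hh$. Replacing the steps by sigmoids adds at most $Hh\sum_ke^{-|u-u_k|/h}\le4Hh$.

Summing over $\Omega$ approximates $\tilde p$ within $1/a$. The units do not depend on $p$, and their number and all weights are at most $a^{O(t)}$.

**Step 4: earlier layers.** A ReLU layer copies $x$ exactly. For sigmoids, let the first layer compute $y_1=\sigma(\delta x_i)$, and let later layers compute $y_{k+1}=\sigma(4y_k-2)$. Since $4\sigma(u)-2=2\tanh(u/2)$,

$$|(4y_k-2)/\delta-x_i|\le k\delta^2/12 .$$

Absorb this affine decoding into the layer of Step 3. The function built there has Lipschitz constant $a^{O(t)}$, so a suitable $\delta=a^{-O(t)}$ adds error $o(1)$. ∎

### 5.4 Reconstruction error

**Lemma 4.** Let $\varphi\in\{\sigma,\mathrm{ReLU}\}$. For each $S$ and $j\in J$, there is an affine function $\Lambda_j$ of the layer in Lemma 3, with weights at most $a^{O(t)}$, such that $\hat x_j=\varphi(\Lambda_j(x_1,\dots,x_a))$ satisfies

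$$\mathbb E_S\,\mathbb E_{Q_S}(x_j-\hat x_j)^2\le30\cdot2^{-b}$$

for large $d$, uniformly in $j$.

*Proof.* For $z\in\{0,1\}^b$, put $v(z)=q_j(\sum_kz_k2^{-k}+2^{-b-1})$.

For ReLU, let $g=v$. For the sigmoid, let $g$ be $\sigma^{-1}$ applied to $v$ clipped to $[2^{-b},1-2^{-b}]$. In both cases $|g|\le b$ and $|\varphi(g)-v|\le2^{-b}$.

Apply Lemma 2 with the secrets $s_{j1},\dots,s_{jb}$, and then apply Lemma 3 to obtain $\Lambda_j$. The one-sided bounds in those lemmas ensure that $\hat x_j\in[0,2]$ for every input. With $z_j=(z_{jk})_{k\le b}$, and with expectations over both $S$ and $x$,

$$\mathbb E(x_j-\hat x_j)^2\le2\underbrace{\mathbb E\,(x_j-v(z_j))^2}_{\text{Term 1}}+2\underbrace{\mathbb E\,(v(z_j)-\hat x_j)^2}_{\text{Term 2}} .$$

**Term 1.** Given $r\neq0$, averaging over $S$ makes $z_j$ uniform. The oscillations of the monotone function $q_j$ on the $2^b$ dyadic intervals sum to at most one. Hence Term 1 is at most $2^{-b}+2^{-a}$.

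**Term 2.** We have $|v(z_j)-\hat x_j|\le2^{-b}+o(1)$ unless one of three events occurs:

- Some noise bit $e_{jk}$ equals one. This has probability at most $b\eta=2^{-b}$.
- The seed $r$ lies in $B$. This has probability at most $2^{1-b}$.
- The point $(x_1,\dots,x_a)$ is not separated. This has probability at most $C_0/a$.

The squared error is always at most $4$. Hence Term 2 is at most $4^{-b}+12\cdot2^{-b}+o(1)$.

Together these give $28\cdot2^{-b}+o(1)$. ∎

### 5.5 The largest efficiently certifiable bound

For the data distribution $\Pi$, define

$$\mathcal C=\begin{cases}\mathcal P_{w_L}&\text{if }\phi=\mathrm{id},\\[2pt]0&\text{if }\phi\in\{\sigma,\mathrm{ReLU}\}.\end{cases}$$

**Theorem 1 (main).** Under Assumptions 1–3, every efficient certificate $T$ satisfies, for every $\varepsilon>0$,

$$\limsup_{d\to\infty}\ \mathbb P_\Pi\big[T>\mathcal C+\varepsilon d\big]\le\alpha .$$

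Conversely, there is an efficient certificate with $T\ge\mathcal C-o(d)$ with probability $1-o(1)$ under $\Pi$.

The term $\alpha$ is unavoidable, since a certificate may report an arbitrary value with that probability.

*Proof.* **Sigmoid or ReLU output.** Take $J=\{a+1,\dots,d\}$. Use the last hidden layer as the layer of Lemma 3, and apply Lemma 4 with $\varphi=\phi$. Give all unused connections weight zero. Each of the first $a$ outputs then costs at most one.

**Linear output, $L\ge2$.** Let $J$ consist of the $\min(w_L,d)$ coordinates of largest variance, with $1,\dots,a$ removed. Use layer $L-1$ as the layer of Lemma 3. Use one unit of layer $L$ for each $j\in J$, applying Lemma 4 with $\varphi=\psi$.

The output layer copies these units and predicts the mean of every other coordinate. Those coordinates have the same marginals under $Q_S$ as under $\Pi$, so they cost at most $\mathcal P_{w_L}+a$.

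In both cases, Assumption 3 accommodates the widths and weights. We obtain

$$\mathcal F(Q_S)\le\mathcal C+a+Y_S,\qquad Y_S\ge0,\qquad\mathbb E\,Y_S\le30\cdot2^{-b}d .\tag{1}$$

Lemma 1, validity for each $Q_S$, and Markov's inequality now give

$$\begin{aligned}\mathbb P_\Pi[T>\mathcal C+\varepsilon d]&\le\mathbb E_S\,\mathbb P_{Q_S}[T>\mathcal C+\varepsilon d]+o(1)\\&\le\alpha+\mathbb P[Y_S>\varepsilon d/2]+o(1)\\&\le\alpha+60\cdot2^{-b}/\varepsilon+o(1).\end{aligned}$$

Let $d\to\infty$, and then $b\to\infty$.

**Linear output, $L=1$.** Copy the $\min(w_1,d)$ coordinates of largest variance as in Step 4 of Lemma 3, with $\delta=4/W_0$. Predict the means of the others. This gives $\mathcal F(\Pi)\le\mathcal C+o(d)$, and validity gives the claim.

**Attainment.** If $\mathcal C=0$, take $T=0$. Otherwise put $w=w_L$ and $n=d^3$. Let $\hat{\mathcal P}_w$ be the PCA residual of the empirical distribution, and set

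$$T_w=\hat{\mathcal P}_w-d\sqrt{\log(1/\alpha)/(2n)} .$$

For any $\mathcal D$, take an optimal affine subspace through its mean. Squared distances from points of $\mathcal X$ to this subspace lie in $[0,d]$. Their sample average is at least $\hat{\mathcal P}_w$, and their expectation is $\mathcal P_w\le\mathcal F(\mathcal D)$. Hoeffding's inequality gives $\mathbb P[T_w>\mathcal P_w]\le\alpha$, which proves validity.

The sample covariance has Frobenius error $O(d/\sqrt n)=o(1)$ in probability. By Weyl's inequality, $T_w=\mathcal P_w-o(d)$ in probability. We can compute $T_w$ within $1/2$ in polynomial time, and subtracting $1$ from the result preserves validity. ∎

## 6. Properties of the Certifiable Bound

### 6.1 The obstacle is computational

The following standard covering argument shows how much Theorem 1 says is lost.

**Theorem 2 (unlimited computation).** Suppose that the widths are polynomial in $d$, that $1\le M<\infty$, and that $l\log(Md)=o(d)$. Let $\Pi$ have independent coordinates. Then some certificate using $\mathrm{poly}(d)$ samples satisfies $T\ge\mathcal V-o(d)$ with probability $1-o(1)$ under $\Pi$. In particular, $\mathcal F(\Pi)\ge\mathcal V-o(d)$.

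*Proof.* Clip reconstructions to $\mathcal X$, which can only reduce the loss. Let $n\ge d$ be the number of parameters. Let $\hat{\mathcal F}$ be the infimum of the clipped training loss on $n$ samples, and put

$$T=\hat{\mathcal F}-d\sqrt{\log(1/\alpha)/(2n)} .$$

Hoeffding's inequality, applied to parameters whose population loss approaches the infimum, shows that $T$ is valid.

The $n\times d$ array of reconstructions is determined by at most $n$ decoder parameters and $nl$ latent values. These numbers are bounded by $(Md)^{O(1)}$, and the array depends on them with Lipschitz constant $(Md)^{O(1)}$. So the possible arrays have an entrywise $1/d$-net in $[0,1]^{n\times d}$ of size

$$\exp\big(O(nl\log(Md))\big)=e^{o(nd)} .$$

For a fixed array, the total squared error is a sum of $nd$ independent terms in $[0,1]$, with mean at least $n\mathcal V$. It falls below $n(\mathcal V-\varepsilon d)$ with probability at most $e^{-2\varepsilon^2nd}$. A union bound, with $\varepsilon\to0$ slowly, proves the first claim. Validity then gives the second. ∎

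### 6.2 An unconditional version

A **statistical-query certificate**, in the model of Kearns [18], adaptively requests expectations of functions $f:\mathcal X\to[0,1]$ and receives answers within a tolerance $\varsigma$. It must be valid for every distribution and every admissible way of answering. Its computation is unrestricted. The model covers procedures based on approximate moments, covariances and population gradients.

**Theorem 3 (statistical queries).** Let $\gamma\in(1,2)$, and suppose that Assumptions 2 and 3 hold. Consider a statistical-query certificate with $\mathrm{poly}(d)$ queries and tolerance $1/\mathrm{poly}(d)$. When it receives the exact expectations under $\Pi$, it satisfies the upper bound of Theorem 1. Assumption 1 is not needed.

*Proof.* The case $\phi=\mathrm{id}$, $L=1$ follows from validity as before. Otherwise take $\gamma'\in(1,\gamma)$. The bound (1) did not use Assumption 1.

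Fix a query $f$. Write $Sr$ for the vector of noiseless parities, and let $G_r(z)$ be the expectation of $f$ given the seed $r$ and noiseless parities $z$. Then

$$\mathbb E_{Q_S}f=2^{-a}\sum_rG_r(Sr),\qquad\mathbb E_\Pi f=2^{-a}\sum_r\mathbb E_zG_r(z),$$

where $z$ is uniform.

The vectors $Sr$, for $r\ne0$, are uniform and pairwise independent. Their contribution to the difference therefore has mean zero and variance at most $2^{-a}/4$. The term $r=0$ contributes at most $2^{-a}$. For $\varsigma\ge2^{1-a}$, Chebyshev's inequality gives

$$\mathbb P_S\big[|\mathbb E_{Q_S}f-\mathbb E_\Pi f|>\varsigma\big]\le2^{-a}/\varsigma^2 .$$

Under $Q_S$, answer with $\mathbb E_\Pi f$ whenever this is admissible, and with $\mathbb E_{Q_S}f$ otherwise. Fix the certificate's random bits and take a union bound over the queries it makes under $\Pi$. Since $2^a$ is superpolynomial, the two runs coincide with probability $1-o(1)$. This replaces Lemma 1 in the proof of Theorem 1. ∎

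### 6.3 Some width is necessary

**Proposition (narrow last layer).** For any architecture with $w=w_L$, any $\mathcal D$ and any $\varepsilon\in(0,1)$,

$$\sqrt{\mathcal F(\mathcal D)}\ge\sqrt{\mathcal P_k}-\sqrt{\varepsilon d},\qquad k=\big\lfloor e(w+1)(2e/\varepsilon)^w\big\rfloor .$$

If $w=o(\log d)$, an efficient certificate therefore attains $\mathcal V-o(d)$ on data with independent coordinates, with probability $1-o(1)$.

*Proof.* Haussler [19] showed that a class of $[0,1]$-valued functions of pseudo-dimension at most $w$ has an $\varepsilon$-cover of size at most $e(w+1)(2e/\varepsilon)^w$, in $L^1$ of any probability measure.

Fix the output weights, and regard clipped reconstructions as functions of the coordinate index. They arise by applying a monotone function to an affine family of dimension at most $w$. Their pseudo-dimension is therefore at most $w$.

Hence every clipped reconstruction lies within Euclidean distance $\sqrt{\varepsilon d}$ of one of at most $k$ fixed points. These points span an affine subspace of dimension less than $k$. Minkowski's inequality proves the bound.

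If $w=o(\log d)$, let $\varepsilon\to0$ slowly enough that $k=o(d)$. For independent coordinates, $\mathcal P_k\ge\mathcal V-k/4$. Substitute the positive part of $T_k$ from Theorem 1 for $\mathcal P_k$, and square the positive part of the resulting bound. ∎

## 7. Manifold Generalizations

The limit extends to dependent data when the autoencoder is large enough to contain a generator for them. Let $a_0=\lfloor(\log d)^\gamma\rfloor$.

Let $G:\mathbb R^d\to\mathbb R^d$ be $K$-Lipschitz for a constant $K$, with $G(\mathcal X)\subseteq\mathcal X$. Suppose that some map $E$ satisfies

$$E(G(z))=(z_1,\dots,z_{a_0})\qquad\text{for }\Pi\text{-almost every }z .$$

For example, $E$ may consist of the first coordinates of the inverse of a normalizing flow. The image of $G$ may also have dimension much smaller than $d$.

**Corollary (generated data).** Suppose that Assumptions 1 and 2 hold. Suppose also that the digits of $G(Z)$ can be sampled as in Assumption 2, given constant-length dyadic intervals for the uniform variables that generate $Z\sim\Pi$.

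Consider any class of autoencoders that contains $G\circ\mathcal B\circ E$ for every sigmoid network $\mathcal B:\mathbb R^{a_0}\to\mathbb R^d$ with one hidden layer, sigmoid outputs, and width and weights at most $W_0$. Then every efficient certificate for this class satisfies

$$\limsup_{d\to\infty}\mathbb P[T>\varepsilon d]\le\alpha\qquad\text{for every }\varepsilon>0$$

on samples of $G(Z)$.

*Proof.* Take $J=\{a+1,\dots,d\}$ and push $Q_S$ forward by $G$. The proof of Lemma 1 is unchanged. Since $Q_S$ is absolutely continuous with respect to $\Pi$, the map $E$ still recovers the first $a_0$ coordinates. With $\mathcal B$ from Lemma 4, the error is at most $K^2(a+Y_S)$. Conclude as in Theorem 1. ∎

## 8. Consequences for Search, Overfitting Detection, and Training

**Neural architecture search.** Fix a target error $\tau$. Suppose that an efficient rule discards an architecture with probability at most $\alpha$ whenever its floor is at most $\tau$. Then $\tau\cdot\mathbf 1[\text{discard}]$ is a certificate.

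Consider uniform data, one sigmoid hidden layer of width $\lceil\sqrt d\rceil$, sigmoid outputs, and $M=d$. By Theorem 2, every such autoencoder has error at least $(1-o(1))d/12$. Under Assumption 1, the rule nevertheless discards this architecture with probability at most $\alpha+o(1)$, even for the target $\tau=d/1000$.

**Overfitting detection.** Under Assumptions 1–3, consider an alarm that fires when the training loss is below an efficient certificate. Outside an event of probability $\alpha+o(1)$, it stays silent for every training loss above $\mathcal C+\varepsilon d$.

**Training.** Call an algorithm a **code learner** if it is a polynomial-size circuit that receives samples and outputs deterministic encoder and decoder circuits, with a code of $o(d)$ bits. These circuits need not be neural networks.

**Theorem 4 (training with any architecture).** Under Assumptions 1 and 2, for every $\varepsilon>0$ there is a choice of $b$ such that, with $J=\{a+1,\dots,d\}$:

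1. For large $d$, with probability at least $1-\varepsilon$ over $S$, some sigmoid autoencoder with one hidden layer, and with width and weights at most $W_0$, has error at most $\varepsilon d$ on $Q_S$.
2. Every code learner has error at least $\mathcal V-\varepsilon d$ on $Q_S$, with probability $1-o(1)$ over $S$, the samples and its own randomness. Here $\mathcal V$ is the total variance of $\Pi$.

*Proof.* Part 1 follows from (1) and Markov's inequality.

For part 2, run the learner, clip its reconstructions, and test whether one fresh sample has error below $\mathcal V-\varepsilon d/2$. Under $\Pi$, Hoeffding's inequality and a union bound over codewords show that this has probability at most

$$2^{o(d)}e^{-\varepsilon^2d/2}=o(1).$$

By Lemma 1, the probability is also $o(1)$ under $Q_S$, averaged over $S$. Rounding errors are absorbed by moving the threshold by $o(d)$.

If the learned code has expected error below $\mathcal V-\varepsilon d$, Markov's inequality shows that the test succeeds with conditional probability at least $\varepsilon/2$. The learner therefore produces such a code with probability $o(1)$. ∎

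## 9. Conclusion

**Takeaways.**

- **Theory.** Under Assumptions 1–3, PCA at the last hidden width is an optimal efficient certificate for linear outputs, up to $\varepsilon d$. For sigmoid or ReLU outputs, no positive fraction of $d$ can be certified efficiently.
- **Regime.** The results are asymptotic, and the weight limit must reach $W_0=d^{o(1)}$. They do not cover the very tight norm constraints used in the experiments of [1]. Dependent data are covered only as in Section 7. For sigmoid or ReLU outputs, last-layer widths between order $\log d$ and $W_0$ remain open.
- **Practice.** In this regime, an efficient bound that improves on these values by a positive fraction of $d$ must rely on distributional assumptions that exclude the planted data. No efficient test can tell those data from $\Pi$.
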